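# A Hazard-Rate Cost for Support Vector Regression: Optimality up to a Constant for Every Kernel under Known Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost function of a Support Vector regressor is usually chosen by studying a single location parameter in the large-sample limit. We show that a cost chosen from the noise alone can be near-optimal for every kernel and every sample size. Let the noise be i.i.d. with a known symmetric unimodal density whose hazard rate $h$ is nondecreasing on the positive half-line. This includes every symmetric log-concave density. The convex cost defined by $\rho''=h^2$ then has mean squared error at most 512 times that of the best possible estimator, for all training inputs and at every test point. The comparison is Bayesian for a Gaussian process target with the kernel as covariance, and minimax in unpenalised directions. We also give a formula for the optimal error that is accurate up to absolute constants. The cost is least squares for Laplacian noise and a logarithmic barrier for uniform noise. By contrast, every fixed monomial $\epsilon$-insensitive cost other than least squares loses a power of the sample size on some problems with unpenalised directions.

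## I. Introduction

A Support Vector regressor (SVR) fits a linear function in feature space by minimising a quadratic regulariser plus a convex cost of the residuals [1]. The kernel describes the target and the cost is meant to describe the noise. This division presumes that a cost can suit a given noise whatever the kernel may be.

Shilton, Lai and Palaniswami [2] studied the monomial costs $(|r|-\epsilon)_+^q$, which at $\epsilon=0$ are the maximum-likelihood (ML) costs for polynomial noise. Following Smola et al. [3], they compared costs by replacing the regressor with an unregularised location estimator and letting the sample size grow. They noted that no actual SVR meets these assumptions. They also found, against their prediction, that least squares beat the standard $\nu$-SVR under Laplacian noise.

Later work has relaxed the assumptions in several ways. Optimal convex costs are known asymptotically in fixed dimension [4] and for Gaussian designs whose dimension is proportional to the sample size [5], [6]. In the second case the optimal cost depends on the dimension ratio. For bounded noise there are convergence results for the analytic centre [7], and finite-sample bounds for the Chebyshev estimator under random designs [8].

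Two recent results are closest to ours. Compton and Schramm [9] attain the Hellinger modulus rate, up to logarithms, for symmetric log-concave noise and well-conditioned sub-Gaussian designs. Wang and Gao [10] attain the optimal rate up to a constant for a single location parameter, in the noise class used here. Both adapt to unknown noise, which we do not attempt. Neither covers an arbitrary kernel matrix.

We show that one convex cost, determined by the hazard rate of the noise, is optimal up to an absolute constant on every design. There is no logarithmic loss, no condition on the inputs, and no tuning to the kernel. The main tool is an exact identity in law, which turns most of the noise into a symmetric confinement around the true function.

Section II defines the cost and states the main theorem. Section III proves the upper bound, and section IV proves a matching lower bound for all estimators. Section V treats polynomial and uniform noise and shows that monomial costs other than least squares have no such guarantee. The proofs for that section are in appendix I.

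## II. SV Regression with a Convex Cost

Fix feature vectors $\varphi_i=\varphi(x_i)\in\mathbb R^d$. The outputs are
$$z_i=\varphi_i^Tw+\xi_i,\qquad 1\le i\le N,$$
where the $\xi_i$ are i.i.d. with density $f$. The trained machine is
$$\hat w\in\arg\min_{w'}\ \tfrac12w'^T\Lambda w'+\sum_{i=1}^N\rho(z_i-\varphi_i^Tw').\tag{1}$$
The usual trade-off constant is absorbed into $\rho$. We require $\Lambda\succeq0$ and $\Lambda+\sum_i\varphi_i\varphi_i^T\succ0$, and call $(\Lambda,\varphi_1,\dots,\varphi_N)$ a *problem*.

The target is $w=w_0+w_1$. Here $w_0\in\ker\Lambda$ is fixed and unknown, and $w_1\sim\mathcal N(0,\Lambda^+)$ is independent of the noise, with $\Lambda^+$ the pseudoinverse. For $a\in\mathbb R^d$ define
$$\mathcal E_\rho(a)=\sup_{w_0}\mathbb E\,(a^T\hat w-a^Tw)^2,\qquad 
\mathcal E^*(a)=\inf_{\hat T}\sup_{w_0}\mathbb E\,(\hat T(z)-a^Tw)^2.$$
The infimum is over all estimators, which may know both $f$ and the problem.

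Two cases are of particular interest.

- If $\Lambda=I$ and $a=\varphi(x)$, the target is a Gaussian process with the kernel as covariance, and $\mathcal E^*$ is the Bayes risk at $x$. Only $N+1$ feature vectors are involved, so infinite-dimensional kernels are included.
- If $\Lambda=0$, then $\mathcal E^*$ is the minimax risk in fixed-design linear regression.

An unpenalised bias term corresponds to a one-dimensional $\ker\Lambda$.

### A. The Hazard Cost

Let $f$ be even, nonincreasing on $[0,\infty)$, and positive exactly on $(-r_0,r_0)$, where $r_0\le\infty$. Put
$$\bar F(r)=\int_r^\infty f,\qquad h(r)=\frac{f(r)}{\bar F(|r|)}\quad(|r|<r_0),$$
and set $h=\infty$ elsewhere. We call $f$ *admissible* if $h$ is nondecreasing on $[0,r_0)$. Every symmetric log-concave density is admissible. The two monotonicity conditions force $f$ and $h$ to be continuous on $(-r_0,r_0)$.

For $0<\eta\le1$, an even cost $\rho$ is *$\eta$-matched* to $f$ if it is infinite outside $(-r_0,r_0)$, is $C^2$ inside, and there satisfies
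$$\eta h^2\le\rho''\le h^2.$$
The *hazard cost* is the case $\rho''=h^2$. If $r_0<\infty$, then $h(r)\ge1/(r_0-|r|)$, so a matched cost tends to infinity at $\pm r_0$. With a matched cost, (1) almost surely has a unique solution, and its residuals lie in $(-r_0,r_0)$.

### B. Main Result

Define
$$V_\rho(a)=\mathbb E\;a^T\Big(\Lambda+\sum_i\rho''(z_i-\varphi_i^T\hat w)\,\varphi_i\varphi_i^T\Big)^{-1}a,$$
$$W(a)=\mathbb E\;a^T\Big(\Lambda+\sum_ih(\xi_i)^2\,\varphi_i\varphi_i^T\Big)^{-1}a.$$
The first is the mean of the variance estimate given by the inverse Hessian of (1). The second involves only independent noise variables.

*Theorem 1:* Let $f$ be admissible and let $\rho$ be $\eta$-matched to $f$. For every problem and every $a$,
$$\tfrac14W(a)\ \le\ \mathcal E^*(a)\ \le\ \mathcal E_\rho(a)\ \le\ 16\,V_\rho(a)\ \le\ \frac{128}{\eta}\,W(a).\tag{2}$$
In particular, the hazard cost satisfies $\mathcal E_\rho(a)\le512\,\mathcal E^*(a)$.

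Thus $W$ determines the optimal risk up to absolute constants, and a single convex program attains it. The inverse Hessian of that program also estimates its error correctly on average, up to constants. The proof occupies the next two sections.

## III. Finite-Sample Risk of a Convex Cost

In this section $f$ is admissible and $\Lambda=I$. With $\gamma=-w\sim\mathcal N(0,I)$, the error $e=\hat w-w$ minimises
$$\tfrac12|e-\gamma|^2+\sum_i\rho(\xi_i-\varphi_i^Te).\tag{3}$$
The curvature of each term is evaluated at a residual that depends on all the data. We replace (3) by a problem with the same error law, in which the curvatures have independent lower bounds.

### A. Only the Marginals Matter

The following is a version for linear models of the classical formula for the distribution of a monotone M-estimator [11].

*Theorem 2:* Let $Q:\mathbb R^d\to\mathbb R$ be strongly convex and let $\varphi\in\mathbb R^d$. Let $L:\mathbb R\to\mathbb R$ be a random convex function that is almost surely differentiable at each fixed point. Then the law of the minimiser of $Q(e)+L(\varphi^Te)$ depends on $L$ only through the one-dimensional laws of $L'(u)$, $u\in\mathbb R$.

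*Proof:* For $y\in\mathbb R$ let
$$e[y]=\arg\min_e\{Q(e)-y\varphi^Te\},\qquad u[y]=\varphi^Te[y].$$
Then $e[\cdot]$ is Lipschitz and $u[\cdot]$ is nondecreasing. By the optimality conditions, the minimiser is $e[Y]$ for a number $Y$ with $-Y\in\partial L(u[Y])$.

Suppose $L$ is differentiable at $u[y]$. If $Y>y$, monotonicity gives $-L'(u[y])\ge Y>y$. If $Y\le y$, it gives $-L'(u[y])\le Y\le y$. Hence $\Pr(Y>y)=\Pr(-L'(u[y])>y)$ for every $y$. ■

### B. Rerouting the Residuals

By theorem 2 we may replace the residual path $u\mapsto\xi-u$ by another decreasing path that has the same law at each $u$.

Draw $(\zeta,v)$ uniformly from $\{0<v<f(\zeta)\}$, and put
$$\beta=\sup\{r:f(r)>v\},\qquad\delta=\beta-|\zeta|.$$
Given $v$, the variable $\zeta$ is uniform on $(-\beta,\beta)$. Its sign is uniform and independent of $(v,\delta)$. Define
$$R(u)=\begin{cases}\zeta-u/2,&|u|<2\delta,\\ -u-(\beta-2\delta)\operatorname{sgn}u,&|u|\ge2\delta.\end{cases}\tag{4}$$

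*Theorem 3:* The path $R$ has the following properties.

1) It is decreasing, and $R(u)$ has the law of $\xi-u$ for each $u$.
2) Changing the sign of $\zeta$ replaces $R(u)$ by $-R(-u)$, and has no effect where $|u|\ge2\delta$.
3) $|R(u)|\ge\beta-2\delta$ for all $u$, and $\beta-2\delta$ has density $f$.

*Proof:* The middle piece lies in $[-\beta,\beta]$ and $R(\pm2\delta)=\mp\beta$, so $R$ is decreasing.

Fix $v$ and $u\ge0$. On the event $\delta>u/2$, the variable $R(u)$ has density $1/(2\beta)$ on $(-\beta,\beta-u)$, which may be empty. On the complementary event it has density $1/(2\beta)$ on $(-\beta-u,\min\{-\beta,\beta-u\})$. So $R(u)$ is uniform on $(-\beta-u,\beta-u)$, as is $\zeta-u$. Averaging over $v$ gives the law of $\xi-u$. Negative $u$ follows by symmetry.

Property 2 is immediate from (4). For property 3, the middle piece has $|R|\ge|\zeta|-\delta=\beta-2\delta$, and the outer pieces have $|R|\ge\beta$. Given $v$, the variable $\beta-2\delta$ is uniform on $(-\beta,\beta)$. ■

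### C. The Effect of a Sign Change

The next inequality bounds the effect of changing the sign of $\zeta$ by the effect of moving $\zeta$ infinitesimally.

*Theorem 4:* Let $\Phi:\mathbb R\to\mathbb R$ be locally Lipschitz and let $u:\mathbb R\to\mathbb R$ be continuous. Put $M(t)=|t|+|u(t)|/2$ and
$$\Delta=\int|\Phi'(t)|\,\mathbf 1\{|u(t)|/2\le\delta\le\beta-|t|\}\,dt.$$
Then
$$\mathbb E\Delta^2\le32\,\mathbb E\left[\frac{\Phi'(\zeta)^2}{h(M(\zeta))^2}\,;\ M(\zeta)<\beta\right].$$

*Proof:* For $k\ge0$ let $k^*(x)=\sup_{y<x}(x-y)^{-1}\int_y^xk$. The one-sided Hardy–Littlewood inequality [12] states that $\|k^*\|_2\le2\|k\|_2$.

Fix $v$ and regard $\Delta$ as a function of $\delta\in(0,\beta)$. For each $t$, the indicator restricts $\delta$ to an interval of length $(\beta-M(t))_+$ with right endpoint $\beta-|t|$. Therefore
$$\int k\,\Delta\,d\delta\le\int|\Phi'(t)|\,(\beta-M(t))_+\,k^*(\beta-|t|)\,dt
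\le\sqrt8\,\|k\|_2\,\big\|\Phi'\,(\beta-M)_+\big\|_2.$$
By duality,
$$\int_0^\beta\Delta^2\,d\delta\le8\int\Phi'(t)^2(\beta-M(t))_+^2\,dt.$$

Since $h$ is nondecreasing, for $0\le M<r_0$ we have
$$\int(\beta-M)_+^2\,dv=2\int_M^\infty(r-M)f(r)\,dr=2\int_M^\infty\bar F\le\frac{2\bar F(M)}{h(M)}=\frac{2f(M)}{h(M)^2}.$$
For $M\ge r_0$ the left side vanishes. The pair $(v,\delta)$ has density 2, so
$$\mathbb E\Delta^2\le32\int\frac{\Phi'(t)^2}{h(M(t))^2}\,f(M(t))\,dt.$$
This is the claimed bound, because $\{v:\beta>M(t)\}$ has length $f(M(t))$. ■

### D. The Upper Bound

*Theorem 5:* Let $\rho$ be even and $C^2$ on $\mathbb R$, with $0\le\rho''\le h^2$. Put $\mu(t)=\frac12\inf_{|r|\ge t}\rho''(r)$ for $t\in\mathbb R$. If $\Lambda=I$, then
$$\mathcal E_\rho(a)\le16V_\rho(a)\le16\,\mathbb E\;a^T\Big(I+\sum_i\mu(\xi_i)\varphi_i\varphi_i^T\Big)^{-1}a.$$

*Proof:* We proceed in four steps.

*Step 1: replacement.* Take independent copies $R_i$ of (4), independent of $\gamma$, and set
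$$L_i(u)=-\int_0^u\rho'(R_i(t))\,dt.$$
Each $L_i$ is convex and is differentiable except possibly at $\pm2\delta_i$. By theorem 3, $L_i'(u)$ has the law of $-\rho'(\xi_i-u)$. Apply theorem 2 to one term of (3) at a time, conditioning on $\gamma$ and the other terms. It follows that the joint law of $(\gamma,e)$ is unchanged if we take
$$e=\arg\min_{e'}\ \tfrac12|e'-\gamma|^2+\sum_iL_i(\varphi_i^Te').\tag{5}$$

We work with (5), and write $u_i=\varphi_i^Te$ and $\mu_i=\mu(\beta_i-2\delta_i)$. The slopes of $R_i$ are $-1/2$ and $-1$, and its jump is downward. Property 3 therefore shows that $L_i(u)-\mu_iu^2/2$ is convex. The $\mu_i$ are independent copies of $\mu(\xi)$.

*Step 2: derivatives.* Let $S=\{i:|u_i|<2\delta_i\}$, and put
$$\kappa_i=\tfrac12\rho''(\zeta_i-u_i/2)\quad(i\in S),\qquad\kappa_i=\mu_i\quad(i\notin S).$$
Thus $\kappa_i\ge\mu_i$ for all $i$.

Vary $\gamma$ and $(\zeta_i)_{i\in S}$, keeping all $v_i$ and the remaining $\zeta_i$ fixed. Locally, $e$ agrees with the minimiser obtained by using the path $\zeta_i-u/2$ on the whole line for each $i\in S$. For each of the finitely many sets $S$, that minimiser is locally Lipschitz in these variables, by strong convexity. By Rademacher's theorem, $e$ is almost surely jointly differentiable in them.

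The optimality condition is $\gamma-e\in\sum_i\partial L_i(u_i)\varphi_i$. Subtract this condition at two nearby parameter values, take the inner product with the change in $e$, and pass to the limit. For $i\notin S$ use the $\mu_i$-strong convexity of $L_i$. Every directional derivative then satisfies
$$|\dot e|^2+\sum_i\kappa_i(\varphi_i^T\dot e)^2\le\Big(\dot\gamma+\sum_{i\in S}2\kappa_i\dot\zeta_i\varphi_i\Big)^T\dot e.\tag{6}$$

Let $J=\partial e/\partial\gamma$. This matrix is symmetric, since a proximal map is the gradient of a convex function. For $i\in S$, the direction $\dot\zeta_i=1$, $\dot\gamma=-2\kappa_i\varphi_i$ gives $\dot e=0$ in (6). Hence
$$\partial e/\partial\zeta_i=2\kappa_iJ\varphi_i\qquad(i\in S).\tag{7}$$
The direction $\dot\gamma=a$, $\dot\zeta=0$ gives
$$|Ja|^2+\sum_i\kappa_i(\varphi_i^TJa)^2\le a^TJa.\tag{8}$$
Let $A=I+\sum_i\mu_i\varphi_i\varphi_i^T$. Cauchy–Schwarz and (8) give $(a^TJa)^2\le(a^TA^{-1}a)(a^TJa)$, so
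$$a^TJa\le a^TA^{-1}a.\tag{9}$$

*Step 3: one sign change.* Fix $i$, and condition on $\gamma$ and all other paths. Let $Q$ be the objective in (5) without its $i$th term. Let $e(t)$ be the minimiser when $R_i$ is replaced by the line $t-u/2$, and put
$$u(t)=\varphi_i^Te(t),\qquad\Phi(t)=a^Te(t).$$
In the notation of theorem 2, $e(t)=e[\rho'(r)]$, where $r$ is the unique solution of $t=r+\frac12u[\rho'(r)]$. This $r$ is nondecreasing and 1-Lipschitz in $t$. So $u(t)$ is continuous and nondecreasing, and $\Phi$ is locally Lipschitz.

Given $(v_i,\delta_i)$, let $R^\pm$ be the paths for the two signs of $\zeta_i$, and let $e^\pm$ be the corresponding minimisers. Let $\Gamma^\pm$ be the graph of $u\mapsto R^\pm(u)+u/2$, with its jump filled in. By the optimality conditions, the curve $t\mapsto(u(t),t)$ meets $\Gamma^\pm$, and $e(t)=e^\pm$ at every meeting point.

Consider the rectangle
$$\{(u,t):\ |u|\le2\delta_i,\ |t|\le\beta_i-\delta_i\}.$$
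By (4), the graphs $\Gamma^\pm$ coincide outside it. They follow the two routes along its boundary from the upper left corner to the lower right corner.

If a meeting point lies outside the rectangle, it solves both problems, and $e^+=e^-$. Otherwise both meeting points lie in the rectangle. By monotonicity, so does the arc of the curve between them. In either case $|a^T(e^+-e^-)|\le\Delta$, with $\Delta$ as in theorem 4.

On the event $M(\zeta_i)<\beta_i$ we have $e=e(\zeta_i)$ and $i\in S$. There, (7) gives $\Phi'(\zeta_i)=2\kappa_i\varphi_i^TJa$. Also $2\kappa_i\le h(M(\zeta_i))^2$, because $|\zeta_i-u_i/2|\le M(\zeta_i)$. Theorem 4 now yields
$$\tfrac14\,\mathbb E\,(a^Te^+-a^Te^-)^2\le16\,\mathbb E\,\kappa_i(\varphi_i^TJa)^2.\tag{10}$$

*Step 4: summation.* Condition on all $(v_i,\delta_i)$. By property 2, changing the signs of $\gamma$ and of all $\zeta_i$ changes $e$ to $-e$. So $a^Te$ has conditional mean zero.

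The Efron–Stein and Gaussian Poincaré inequalities [13] bound its conditional variance by the mean of $|Ja|^2$ plus the mean variances in the individual signs. Using (10) and then (8),
$$\mathbb E(a^Te)^2\le\mathbb E|Ja|^2+16\sum_i\mathbb E\,\kappa_i(\varphi_i^TJa)^2\le16\,\mathbb E\,a^TJa.$$
The right side is finite by (9).

Gaussian integration by parts gives $\mathbb E\,a^TJa=\mathbb E[(a^Te)(a^T\gamma)]$. This quantity is the same for (3) and (5). For (3), the Jacobian $\partial e/\partial\gamma$ is the inverse Hessian. Thus $\mathbb E\,a^TJa=V_\rho(a)$, and (9) completes the proof. ■

## IV. A Lower Bound for All Estimators

The ordinary Cramér–Rao bound is vacuous for noise with a sharp edge. We use a weighted Bayesian version in the manner of [14], moving the parameter more slowly when a noise variable is near an edge. The derivative estimate (11) below is the calculation behind strong self-concordance of the logarithmic barrier [15].

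*Theorem 6:* If $f$ is admissible and $\Lambda=I$, then $\mathcal E^*(a)\ge W(a)/4$.

*Proof:* Put $\omega_i=-\operatorname{sgn}(\xi_i)\ln(2\bar F(|\xi_i|))$ and $h_i=h(\xi_i)$. The $\omega_i$ are independent with density $\frac12e^{-|\omega|}$, and $d\omega_i/d\xi_i=h_i$. For $\omega_i\ge0$, the function $\ln h_i$ is nondecreasing and $\ln h_i-\omega_i=\ln(2f(\xi_i))$ is nonincreasing. So $\ln h_i$ is 1-Lipschitz in $\omega_i$.

Define
$$B=I+\sum_ih_i^2\varphi_i\varphi_i^T,\qquad b=B^{-1}a,\qquad y_i=h_i\varphi_i^Tb,\qquad P_{ij}=h_ih_j\varphi_i^TB^{-1}\varphi_j.$$
Then $|b|^2+|y|^2=a^TB^{-1}a$ and $0\preceq P\preceq I$. Writing $\partial_i=\partial/\partial\omega_i$, we have
$$\partial_iy_j=(\partial_i\ln h_i)\,(I-2P)_{ji}\,y_i.$$
Since $\|I-2P\|\le1$,
$$\sum_{i,j}(\partial_iy_j)^2\le|y|^2.\tag{11}$$
In particular, $y$ is a bounded Lipschitz function of $\omega$.

Let $s_i=\operatorname{sgn}(\omega_i)y_i-\partial_iy_i$. Integration by parts gives $\mathbb E[y_i\partial_iG]=\mathbb E[s_iG]$ for Lipschitz $G$. For $i\ne j$, two integrations by parts give $\mathbb E[s_is_j]=\mathbb E[\partial_iy_j\,\partial_jy_i]$. This holds first for smooth $y$ and then, by mollification, for bounded Lipschitz $y$. Therefore
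$$\mathbb E\Big(\sum_is_i\Big)^2\le2\,\mathbb E|y|^2+2\,\mathbb E\sum_{i,j}(\partial_iy_j)^2\le4\,\mathbb E|y|^2.$$

Let $\hat T$ be smooth with compact support, and regard $G=a^Tw-\hat T(z)$ as a function of $(w,\omega)$. It is Lipschitz because $h\ge h(0)>0$. Moving $(w,\omega)$ in the direction $(b,-y)$ leaves every $z_i$ unchanged to first order, so
$$b^T\nabla_wG-\sum_iy_i\partial_iG=a^Tb.$$
Taking expectations and integrating by parts,
$$W(a)=\mathbb E\Big[G\Big(b^Tw-\sum_is_i\Big)\Big].$$
Since $w\sim\mathcal N(0,I)$ is independent of $\omega$, the second factor has second moment at most $\mathbb E|b|^2+4\mathbb E|y|^2\le4W(a)$. Cauchy–Schwarz gives $\mathbb EG^2\ge W(a)/4$. Such $\hat T$ are dense in $L^2$ of the law of $z$, so the bound holds for all estimators. ■

*Proof of theorem 1:* First let $\Lambda=I$. The first inequality in (2) is theorem 6, and the second holds by definition.

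If $r_0=\infty$, theorem 5 applies with $\mu(t)\ge\frac\eta2h(t_+)^2$ and gives
$$\mathcal E_\rho(a)\le16V_\rho(a)\le16\,\mathbb E\;a^T\Big(I+\frac\eta2\sum_ih((\xi_i)_+)^2\varphi_i\varphi_i^T\Big)^{-1}a.\tag{12}$$

If $r_0<\infty$, use the even costs $\rho_k$ with $\rho_k(0)=\rho(0)$, with $\rho_k''=\min\{\rho'',k\}$ on $(-r_0,r_0)$, and with $\rho_k''=k$ elsewhere. For almost every sample and all large $k$, $\rho_k$ agrees with $\rho$ near every fitted residual. The minimisers and Hessians then coincide. Fatou's lemma and dominated convergence give (12) again.

Define $\tilde\xi_i\ge0$ by $\bar F(\tilde\xi_i)=\bar F(\xi_i)/2$. Then $\tilde\xi_i$ has the law of $|\xi_i|$. Moreover $\tilde\xi_i\ge(\xi_i)_+$ and $\bar F(\tilde\xi_i)\ge\bar F((\xi_i)_+)/2$, so $h(\tilde\xi_i)\le2h((\xi_i)_+)$. The matrix inverted in (12) therefore dominates
$$\frac\eta8\Big(I+\sum_ih(\tilde\xi_i)^2\varphi_i\varphi_i^T\Big).$$
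This proves (2) for $\Lambda=I$. A linear change of variables covers all $\Lambda\succ0$.

For singular $\Lambda$, put $\Lambda_k=\Lambda+\Pi/k$, where $\Pi$ projects onto $\ker\Lambda$. The prior for $\Lambda_k$ is a mixture over $w_0$, so its Bayes risk is at most $\mathcal E^*(a)$. The error for $\Lambda_k$ may be realised as the minimiser of
$$\tfrac12e^T\Lambda_ke-e^T\Lambda_k^{1/2}\gamma+\sum_i\rho(\xi_i-\varphi_i^Te).$$
All these Hessians dominate $\Lambda+\eta h(0)^2\sum_i\varphi_i\varphi_i^T\succ0$. Hence the minimisers converge almost surely to the error for $\Lambda$, whose law does not depend on $w_0$. The quantities $V_\rho$ and $W$ converge by dominated convergence, and Fatou's lemma passes the upper bound on $\mathcal E_\rho$ to the limit. ■

## V. Polynomial and Uniform Noise

### A. Form of the Cost

For polynomial noise $f(r)\propto e^{-|r|^p}$ with $p\ge1$,
$$\frac1{h(r)}=\int_0^\infty e^{-\left((|r|+t)^p-|r|^p\right)}\,dt.$$
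The bracketed function of $t$ is convex, vanishes at 0, and equals 1 at
$$\ell_p(r)=(1+|r|^p)^{1/p}-|r|.$$
It follows that $(1-e^{-1})\ell_p\le1/h\le(1+e^{-1})\ell_p$. So the cost with $\rho''=1/(2\ell_p^2)$ is $\frac16$-matched for every $p$.

For Laplacian noise ($p=1$) the hazard rate is constant, and the hazard cost is least squares. This is consistent with the experimental observation in [2].

For uniform noise on $(-1,1)$ we have $h(r)=1/(1-|r|)$, and the barrier $\rho(r)=-\frac12\ln(1-r^2)$ is $\frac12$-matched. When $\Lambda=0$, its minimiser is the analytic centre of the polytope
$$\{w':|z_i-\varphi_i^Tw'|\le1\text{ for all }i\}.$$
Under uniform noise, the analytic centre is therefore minimax within a factor 1024 for every full-rank design and every linear functional.

### B. Comparison with Monomial Costs

The next theorem shows that matching the cost to the likelihood gives no comparable guarantee. The problems used in this subsection may have unpenalised directions.

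*Theorem 7:* Fix an admissible $f$ and a cost $\rho(r)=C_0(|r|-\epsilon)_+^q$, with $C_0>0$, $\epsilon\ge0$ and $q\ge1$. Suppose $(q,\epsilon)\ne(2,0)$. Put $\alpha=1$ if $\epsilon>0$, and $\alpha=|q-2|/\max\{q,2\}$ otherwise. Then, for all large $N$, there are a problem with $N$ points and a vector $a$ such that
$$\mathcal E_\rho(a)\ge cN^\alpha\,\mathcal E^*(a),$$
where $c>0$ depends only on $f$ and $\rho$.

This includes the ML cost for every degree $p\ne2$. Under Laplacian noise it can lose a factor of order $\sqrt N$.

For uniform noise, the growth of the barrier is necessary, and tuning a monomial cost to the problem cannot replace it.

*Theorem 8:* Let the noise be uniform on $(-1,1)$. There are absolute constants $c,C>0$ with the following properties.

1) Let $\rho:\mathbb R\to[0,\infty]$ be even, convex, lower semicontinuous, nonconstant, and finite on $(-1,1)$. Suppose $K\ge1$ and $\mathcal E_\rho(a)\le K\mathcal E^*(a)$ for all problems and all $a$. Then its right derivative satisfies
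$$\frac{c}{K^3s}\le\rho'(1-s)\le\frac{CK}{s}\qquad(0<s\le\tfrac12).$$
2) For all large $N$ there is one problem, with at most $N$ points, on which every cost $C_0(|r|-\epsilon)_+^q$ with $C_0>0$, $\epsilon\ge0$, $q\ge1$ has $\mathcal E_\rho(a)\ge cN^{1/9}\mathcal E^*(a)$ for some $a\ne0$.

## VI. Conclusion

For known symmetric unimodal noise with a nondecreasing hazard rate, the cost of a kernel regressor can be chosen from the noise alone. Setting its curvature to the squared hazard rate gives the optimal risk up to an absolute constant, for every problem in the model of section II. The same argument determines that risk and shows that the inverse Hessian estimates it on average, again up to constants.

We have not optimised the constant 512. The hazard cost has no insensitive zone, so its solutions are not sparse. It also requires the noise scale, and we have not proved an analogue of the scale independence of the $\nu$-SV methods in [2].

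## Appendix I: Proofs of Theorems 7 and 8

Both proofs use one family of problems. In $\mathcal P(m,n,\tau)$ the parameter is $w\in\mathbb R^m$, and each coordinate is observed $n$ times. The quantity to be estimated is $T=m^{-1}\sum_jw_j$, and the regulariser is $T^2/(2\tau^2)$. Thus $T\sim\mathcal N(0,\tau^2)$ and the other $m-1$ directions are unpenalised. We write $\hat T$ for the estimate given by (1). The arguments apply to any choice of minimiser.

*Proof of theorem 7:* Use $\mathcal P(N,1,\tau)$, and let $\sigma^2$ be the noise variance. The estimators $0$ and $\bar z=N^{-1}\sum_iz_i$ show that
$$\mathcal E^*\le\min\{\tau^2,\sigma^2/N\}.$$
By Jensen's inequality, $\hat T$ minimises $t^2/(2\tau^2)+N\rho(\bar z-t)$.

If $\epsilon>0$, take $\tau=1$. Then $\hat T=0$ whenever $|\bar z|\le\epsilon$, and $\bar z-T\to0$ in probability. So $\mathcal E_\rho$ stays bounded away from zero.

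If $\epsilon=0$, put $\pi(x)=\arg\min_t\{t^2/2+\rho(x-t)\}$. This map is continuous. For $x\ne0$ we have $\pi(x)\ne0$, and also $\pi(x)\ne x$ when $q>1$. Let $Z$ be standard normal.

- For $q>2$, take $\tau=N^{-1/q}$. Then $\hat T/\tau=\pi(\bar z/\tau)$, so $(\hat T-T)/\tau$ converges in law to $\pi(Z)-Z$. Hence $\mathcal E_\rho\ge cN^{-2/q}$.
- For $q<2$, take $\tau^2=N^{q/2-2}$. Then $\sqrt N\hat T=\pi(\sqrt N\bar z)$, so $\sqrt N(\hat T-T)$ converges in law to $\pi(\sigma Z)$. Hence $\mathcal E_\rho\ge c/N$.

Dividing by the bound on $\mathcal E^*$ proves each case. ■

*Proof of theorem 8:* Write $\psi=\rho'$. Fix $K\ge1$ and $0<s\le1/2$, and put $n=\lceil1/s\rceil$. For the observations of coordinate $j$, let $L_j(u)=\sum_{i=1}^n\rho(\xi_{ji}-u)$.

We use the following fact. If $|u|\le t\le s$, then all $n$ residuals $\xi_{ji}-u$ lie in $(-(1-t),1-t)$ with probability $(1-t)^n\ge1/8$. Conditionally on this event, they are independent and uniform on that interval.

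*Upper test.* Use $\mathcal P(1,n,\tau)$ and the fact with $u=t=s/2$. With conditional probability at least $1-e^{-1/2}$, some residual exceeds $1-s$ in magnitude. Given the magnitudes, with probability at least $1/4$ the largest residual is positive and the other terms of $-L_1'(s/2)$ have nonnegative sum. Independently, $T\le0$ with probability $1/2$.

On the intersection of these events, the derivative of the objective at error $s/2$ is at most $s/(2\tau^2)-\psi(1-s)$. If this is negative, the error exceeds $s/2$, and so $\mathcal E_\rho\ge c_1s^2$ for an absolute $c_1>0$.

Take $\tau^2=c_1s^2/(2K)$. Since $\mathcal E^*\le\tau^2$, the inequality $\mathcal E_\rho\le K\mathcal E^*$ on this problem implies
$$\psi(1-s)\le CK/s.\tag{13}$$

*Lower test.* Use $\mathcal P(m,n,s)$. The midrange of $n$ uniform noise variables has variance $2/((n+1)(n+2))$. Averaging the midranges gives $\mathcal E^*\le2s^2/m$.

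Put $y_0=1/(ms)$, and let $I_j$ be the interval on which $L_j$ has a subgradient in $[-y_0,y_0]$. Suppose that
$$\int_0^{1-s}\psi^2\le\frac{y_0^2}{4n}.\tag{14}$$
For $|u|\le s$, the fact with $t=s$ and Chebyshev's inequality give $\Pr(u\in I_j)\ge1/16$. So the average length of the sets $I_j\cap[-s,s]$ has mean at least $s/8$. As this average is at most $2s$, it exceeds $s/16$ with probability at least $1/32$.

On that event, either the average of $\inf I_j$ is at most $-s/32$, or the average of $\sup I_j$ is at least $s/32$. By symmetry of the noise, the first alternative has probability at least $1/64$.

Suppose the first alternative holds and, independently, $T\ge2s$. If $\hat T\le s$, the error has magnitude at least $s$. Otherwise the optimality condition $-\hat T/(ms^2)\in\partial L_j(\hat w_j-w_j)$ gives $\hat w_j-w_j\le\inf I_j$ for every $j$. Then $\hat T-T\le-s/32$. Thus (14) implies $\mathcal E_\rho\ge c_2s^2$ for an absolute $c_2>0$.

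Take $m=\lceil4K/c_2\rceil$. The inequality $\mathcal E_\rho\le K\mathcal E^*$ on this problem rules out (14), and therefore implies
$$\int_0^{1-s}\psi^2\ge\frac{c}{K^2s}.\tag{15}$$

*Part 1.* The upper bound is (13). Together with monotonicity, it gives $\psi(r)\le\min\{\psi(1-s),CK/(1-r)\}$ for $0\le r\le1-s$, after enlarging $C$. The square of this bound has integral at most $2CK\psi(1-s)$. Now (15) gives the lower bound.

*Part 2.* Form the direct sum of the upper test at $1/4$, the lower test at $1/2$, and the lower test at a small $s$. The objective separates over the three components. Suppose a monomial cost has $\mathcal E_\rho\le K\mathcal E^*$ for all three functionals. Then $\psi(3/4)\le CK$ and $\psi(1/2)\ge c/K$.

The derivative of a monomial cost is log-concave where it is positive, so
$$\psi(1)\le\frac{\psi(3/4)^2}{\psi(1/2)}\le C'K^3.$$
But (15) gives $\psi(1)^2\ge c/(K^2s)$. These bounds are incompatible when $s$ is a sufficiently small absolute multiple of $K^{-8}$. The resulting problem depends only on $K$ and has $O(K^9)$ points. Taking $K$ to be a small multiple of $N^{1/9}$ completes the proof. ■

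## References

[1] B. Schölkopf and A. J. Smola, *Learning with Kernels*. MIT Press, 2001.

[2] A. Shilton, D. Lai, and M. Palaniswami, "A monomial ν-SV method for regression," Monash University, Tech. Rep. MECSE-24-2005, 2005.

[3] A. Smola, N. Murata, B. Schölkopf, and K.-R. Müller, "Asymptotically optimal choice of ε-loss for support vector machines," in *Proc. ICANN*, 1998, pp. 105–110.

[4] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth, "Optimal convex M-estimation via score matching," arXiv:2403.16688.

[5] D. Bean, P. J. Bickel, N. El Karoui, and B. Yu, "Optimal M-estimation in high-dimensional regression," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[6] M. Advani and S. Ganguli, "An equivalence between high dimensional Bayes optimal inference and M-estimation," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.

[7] E.-W. Bai, M. Fu, R. Tempo, and Y. Ye, "Convergence results of the analytic center estimator," *IEEE Trans. Automatic Control*, vol. 45, 2000.

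[8] Y. Yi and M. Neykov, "Non-asymptotic bounds for the ℓ∞ estimator in linear regression with uniform noise," arXiv:2108.07630.

[9] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[10] Q. Wang and C. Gao, "Instance-optimal adaptive location estimation via multiscale mid-summaries," arXiv:2609.20749, 2026.

[11] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, pp. 73–101, 1964.

[12] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Math.*, vol. 54, pp. 81–116, 1930.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013, ch. 3.

[14] B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai, "Some classes of global Cramér–Rao bounds," *Ann. Statist.*, vol. 15, pp. 1421–1438, 1987.

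[15] A. Laddha, Y. T. Lee, and S. Vempala, "Strong self-concordance and sampling," in *Proc. ACM Symposium on Theory of Computing*, 2020.
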